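\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\CM}{\mathfrak C_M}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\sing}{sing}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Extreme and singular points in Newton's least resistance problem: all dimensions, continuous integrands, and a fading ridge over an inclined base}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a minimizer $u$ of $\int_\Omega f(\nabla u)\,dx$ among convex functions $0\le u\le M$ on a convex body $\Omega\subset\R^n$. We prove that if $f$ is continuous and is not affine on any ball, then every extreme point of the epigraph of $u$ lies in the closure of its set of singular points. This was known for $n=2$ and nondegenerate $C^2$ integrands. The result has a version for local minimizers, and for that version the condition on $f$ is also necessary.

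We then show that the closure cannot be dropped from the local version, even for Newton's integrand $(1+|\nabla u|^2)^{-1}$ in the plane. On an equilateral triangle with one side on the line $y=0$, every minimizer in the class $0\le u\le My$, $M\ge 8$, has a ridge that ends at a regular point, away from both constraints. Thus the closedness of the singular set, conjectured by Plakhov, fails when the base of the body is allowed to be inclined to the flow. For Newton's integrand and a horizontal base we do not settle the question.
\end{abstract}

\begin{quote}{\small {\bf Key words and phrases:} Newton's problem of least resistance, convexity constraint, extreme points, singular set, nose stretching.}
\end{quote}

\section{Introduction}

{\bf 1.1.} Newton \cite{N} asked which convex body of revolution of given length and width meets the least resistance in a stream of noninteracting particles that bounce off it elastically. Buttazzo and Kawohl \cite{BK} posed the same question without symmetry. If the stream is directed upward and the exposed surface of the body is the graph of $u$, the resistance is proportional to
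\begin{equation}\label{newton}
\int_\Omega\frac{dx}{1+|\nabla u|^2}.
\end{equation}
Other laws of reflection give other integrands, so one is led to the following problem.

\begin{quote}
Given a compact convex set $\Omega\subset\R^n$ with interior points, a number $M>0$ and a continuous function $f:\R^n\to\R$, minimize
\begin{equation}\label{general}
F(u)=\int_\Omega f(\nabla u)\,dx
\end{equation}
over the class $\CM$ of convex functions $u:\Omega\to[0,M]$.
\end{quote}

We always assume that the minimum is finite. We also take convex functions to be lower semicontinuous, which affects only their boundary values. Buttazzo and Guasoni \cite{BG} placed the problem in a wider frame, where a functional of the normal is minimized over convex bodies lying between two given convex sets.

For the functional \eqref{newton} a minimizer exists \cite{BFK}, and its Hessian is degenerate wherever it is $C^2$ \cite{BrFK}. Lachand-Robert and Peletier \cite{LP} excluded strict convexity on open sets. The computations in \cite{LO,W} produce developable pieces that meet along a few ridges. Bodies of this kind are analyzed in \cite{LZ,LWZ}, and the possible angles along a ridge are studied in \cite{P3}.

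The closest results to ours are those of Plakhov \cite{P1,P2}. A boundary point of a convex set $C$ is \emph{singular} if $C$ has more than one supporting hyperplane there, and \emph{regular} otherwise. We write $\sing(C)$ and $\ext(C)$ for the sets of singular and extreme points. The set of interior points where a convex function $u$ is not differentiable is denoted by $\sing(u)$.

\begin{theorem}[{\cite[Theorem 3]{P2}}]\label{tP}
Suppose that $n=2$, $f\in C^2$, and the least eigenvalue of $f''$ vanishes only on a nowhere dense set. Then each minimizer $u$ of \eqref{general} in $\CM$ satisfies
\begin{equation}\label{incl}
\ext(\epi u)\subset\overline{\sing(\epi u)}.
\end{equation}
\end{theorem}

For continuous $f$ and $n=2$, a corresponding statement was obtained in \cite{P1} for at least one minimizer. Both papers conjecture that the singular set of a minimizer is closed and nowhere dense. Closedness would make the bar in \eqref{incl} superfluous.

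\medskip
{\bf 1.2.} We ask how far the hypotheses of Theorem \ref{tP} can be weakened, and whether its conclusion can be strengthened. The first answer is that neither the dimension nor the smoothness of $f$ matters.

\begin{theorem}\label{tglobal}
Let $n\ge1$, and let $f:\R^n\to\R$ be continuous and not affine on any ball. Then every minimizer of \eqref{general} in $\CM$ satisfies \eqref{incl}.
\end{theorem}

This contains Theorem \ref{tP} and covers the functional \eqref{newton} in every dimension.

\begin{corollary}
Under the same assumptions, the body $C(u)=\epi u\cap\{z\le M\}$ is the closed convex hull of its singular points. In particular, these points determine $u$.
\end{corollary}

\begin{proof}
An extreme point of $C(u)$ at height $M$ lies over $\partial\Omega$ and is therefore singular. An extreme point below that height is a limit of singular points by \eqref{incl}. It remains to apply Minkowski's theorem.
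\end{proof}

Theorem \ref{tglobal} comes from a local statement, which has a converse. Call a convex function $u$ \emph{locally optimal at an interior point $x_0$} if there are a closed ball $B\subset\operatorname{int}\Omega$ centered at $x_0$ and a number $\ve>0$ such that
$$
\int_B f(\nabla w)\,dx\ \ge\ \int_B f(\nabla u)\,dx
$$
whenever $w$ is convex, $w=u$ outside $B$, and $|w-u|<\ve$.

\begin{theorem}\label{tlocal}
Let $f:\R^n\to\R$ be continuous.

{\rm (a)} Suppose that $u$ is locally optimal at $x_0$, that $u$ is $C^1$ near $x_0$, and that $(x_0,u(x_0))\in\ext(\epi u)$. Then every neighborhood of $\nabla u(x_0)$ contains a ball on which $f$ is affine.

{\rm (b)} If $f$ is affine near $p$, then $u(x)=\langle p,x\rangle+|x|^2$ has the three properties listed in {\rm (a)} at $x_0=0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{tglobal}]
The reduction is that of \cite[Lemma 1]{P2}. Suppose that an extreme point $r$ of $C=\epi u$ is the center of an open ball $V$, of radius less than $1$, containing no singular points. Put $C'=C\cap\{z\le M+2\}$. The compact set $\conv(C'\setminus V)$ does not contain $r$. Hence the unit vectors $\nu$ with
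$$
\langle r,\nu\rangle>\max_{C'\setminus V}\langle\,\cdot\,,\nu\rangle
$$
form a nonempty open set. Pick one that is neither horizontal nor vertical. The face of $C'$ with outer normal $\nu$ lies in $V$. An extreme point $r'$ of this face is a regular extreme point of $C$ with normal $\nu$.

Since $\nu$ is not horizontal, $r'=(x_0,u(x_0))$ with $x_0\in\operatorname{int}\Omega$. Since $\nu$ is not vertical, $\nabla u(x_0)\ne0$, so $0<u(x_0)<M$ and $u$ is locally optimal at $x_0$. Near $x_0$ the function $u$ is convex and differentiable, hence $C^1$. This contradicts Theorem \ref{tlocal}(a).
\end{proof}

\begin{remark}
Theorem \ref{tlocal} also applies to the problem of \cite{BG}: minimize $\int_{\partial C}g(\nu)$, where $\nu$ is the outer normal, over convex bodies with $C_1\subset C\subset C_2$. Write $\partial C$ locally as a graph. If $g$ is continuous and agrees with no linear function on an open subset of the sphere, then every solution satisfies $\ext(C)\subset\partial C_1\cup\partial C_2\cup\overline{\sing(C)}$.
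\end{remark}

We turn to the conjecture. It needs some restriction on $f$ beyond that of Theorem \ref{tP}. Indeed, $f(\xi)=\xi_2^2(1+\xi_1^2)$ satisfies the hypotheses of that theorem, and every function in $\CM$ that depends only on $x_1$ is a minimizer, however bad its singular set. The case of real interest is Newton's functional, and our second result concerns it. We keep the lower bound $u\ge0$ and tilt the plane that carries the base of the body. In the next theorem and its proof, $(x,y)$ are the coordinates in the plane.

\begin{theorem}\label{tridge}
Let $\Delta$ be the triangle with vertices $(\pm a,0)$ and $(0,1)$, where
\begin{equation}\label{range}
M\ge1,\qquad \frac{31}{1+M^2}\le a<\sqrt{\frac{M^2+1}{3M^2-1}}.
\end{equation}
Newton's functional \eqref{newton} on $\Delta$ attains its minimum in the class of convex functions with $0\le u(x,y)\le My$. For every minimizer $u$ there are $k\in(2,M)$ and $y_0\in(0,1)$ such that the following holds in the interior of $\Delta$.

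{\rm (a)} $u\ge ky$, with equality exactly on the triangle with vertices $(\pm a,0)$ and $(0,y_0)$. The rest of the graph consists of two cones with apexes $(\pm a,0,0)$.

{\rm (b)} Every point $(0,y)$ with $y_0<y<1$ belongs to $\sing(u)$.

{\rm (c)} $u$ is differentiable at $(0,y_0)$, and $(0,y_0,ky_0)$ is an extreme point of $\epi u$.

\noindent In particular, $\sing(u)$ is not relatively closed in the interior of $\Delta$.
\end{theorem}

Condition \eqref{range} holds for the equilateral triangle, $a=1/\sqrt3$, whenever $M\ge8$. The two cones meet along a ridge whose angle flattens out at $(0,y_0)$. Neither constraint is active there, so $u$ is locally optimal at this point. Thus in Theorem \ref{tlocal}(a) smoothness near $x_0$ cannot be replaced by differentiability at $x_0$.

The example can also be put in the class $\CM$ by prescribing two values of $u$.

\begin{corollary}\label{crhomb}
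Assume \eqref{range}, and let $\Omega$ be the rhombus with vertices $(\pm a,0)$ and $(0,\pm1)$. If $u$ minimizes \eqref{newton} among the functions in $\CM$ that vanish at $(a,0)$ and $(-a,0)$, then $\sing(u)$ is not relatively closed in the interior of $\Omega$.
\end{corollary}

\begin{proof}
By convexity, each admissible function satisfies $u\le M|y|$. Conversely, a minimizer from Theorem \ref{tridge} is nondecreasing in $y$, so its even extension is convex and admissible. Therefore the restriction of $u$ to $\Delta$ is a minimizer in Theorem \ref{tridge}.
\end{proof}

\begin{remark}
We do not decide whether the singular set is closed for \eqref{newton} in the full class $\CM$ with $n=2$. Theorem \ref{tridge} shows that closedness is not a consequence of local optimality. A proof of the conjecture in that class would have to use the global form of the constraints.
\end{remark}

Theorem \ref{tlocal} is proved in Section \ref{slocal} and Theorem \ref{tridge} in Section \ref{sridge}. Two lemmas are postponed to Section \ref{stech}.

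\section{Proof of Theorem \ref{tlocal}}\label{slocal}

Write $F_B(w)=\int_Bf(\nabla w)\,dx$. We use two elementary facts. Two convex functions on a ball $B$ that agree near $\partial B$ have the same Lipschitz constant, as one sees by restricting them to chords. If uniformly Lipschitz convex functions converge pointwise, then their gradients converge almost everywhere, so the values of $F_B$ converge.

Part (b) follows at once. If $B$ is small, the first fact, applied to $w-\langle p,x\rangle$, shows that the gradient of each competitor $w$ stays in a ball where $f$ is affine. Since $\int_B\nabla w=\int_B\nabla u$, we get $F_B(w)=F_B(u)$. The rest of the section is devoted to part (a).

\subsection{The idea}

Plakhov's nose stretching \cite{P1} pulls a convex surface toward an exterior point. He showed, for surfaces in $\R^3$, that a smooth cap of an optimal body can be stretched without changing the resistance. If the surface is pulled only halfway, no singular point appears (compare the proof of \cite[Proposition 2]{P2}). The new body is therefore again optimal and smooth, and it can be stretched again.

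Our observation is that this can be repeated indefinitely on the same cap, and that the repetitions reach \emph{every} nearby larger convex body in the limit. All these bodies then have the same resistance, which forces $f$ to be affine on a ball.

\subsection{One stretching}

Let $B$ be a closed ball containing the origin in its interior, and let $w\in C^1(B)$ be convex. The tangent plane at $x$ meets the vertical axis at the height
$$
\tau(x)=w(x)-\langle x,\nabla w(x)\rangle.
$$
This function is nonincreasing along rays from the origin. Assume that
\begin{equation}\label{nose}
w(0)>0\qquad\text{and}\qquad\tau<0\ \text{ on }\partial B.
\end{equation}
Then $D=\{\tau>0\}$ is an open star-shaped set whose closure lies inside $B$. Put $w^t(x)=t\,w(x/t)$, with the value $+\infty$ when $x\notin tB$, and note that
\begin{equation}\label{dt}
\partial_t w^t(x)=\tau(x/t).
\end{equation}
Define functions on $B$ by
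$$
w_\lambda=\min_{\lambda\le t\le1}w^t\quad(0<\lambda\le1),\qquad
w_\lambda=\max\{w,w^\lambda\}\quad(\lambda>1).
$$

\begin{lemma}\label{lstretch}
{\rm (a)} All $w_\lambda$ are convex. For $\lambda\le1$, and for $\lambda>1$ close to $1$, they agree with $w$ in a fixed neighborhood of $\partial B$. Moreover,
$$
\frac{w_\lambda-w}{\lambda-1}\longrightarrow\tau_+=\max\{\tau,0\}\quad\text{uniformly as }\lambda\to1.
$$

{\rm (b)} If $0<\lambda\le1$, then $w_\lambda\in C^1(B)$, $w_\lambda(0)=\lambda w(0)$, and
\begin{equation}\label{poly}
F_B(w_\lambda)=F_B(w)+c\,(1-\lambda^n),
\end{equation}
where $c$ does not depend on $\lambda$.
\end{lemma}

\begin{proof}
The function $(x,t)\mapsto t\,w(x/t)$ is jointly convex, so $w_\lambda$ is convex. By \eqref{dt}, $w_\lambda=w$ outside $D$ if $\lambda\le1$. The remaining claims in (a) follow from \eqref{nose}, \eqref{dt} and the uniform continuity of $\tau$.

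Let $\lambda\le1$. For $x\in D\setminus\{0\}$ put $s(x)=\inf\{t>0: x/t\in D\}$. By \eqref{dt}, the minimum defining $w_\lambda(x)$ is attained at $t=\max\{\lambda,s(x)\}$. At the origin it is attained at $t=\lambda$. Hence
$$
w_\lambda=w^\lambda\ \text{ on }\lambda D,\qquad
w_\lambda=w_0\ \text{ on }D\setminus\lambda D,\qquad
w_\lambda=w\ \text{ on }B\setminus D,
$$
where $w_0=\lim_{\lambda\to0}w_\lambda$. The convex function $w_0$ equals $s(x)\,w(x/s(x))$ on $D\setminus\{0\}$, so it is positively homogeneous there. Gradients of Lipschitz functions agree almost everywhere on a set where the functions agree. Scaling now gives \eqref{poly} with
\begin{equation}\label{c}
c=\int_D\big(f(\nabla w_0)-f(\nabla w)\big)\,dx.
\end{equation}

At each interior point $x$ of $B$, the convex function $w_\lambda$ is touched from above by some $w^t$ with $x/t\in\operatorname{int}B$. It is therefore differentiable at $x$. Since it also agrees with $w$ near $\partial B$, it belongs to $C^1(B)$.
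\end{proof}

\begin{lemma}\label{lderiv}
For every continuous $f$, the function $\lambda\mapsto F_B(w_\lambda)$ is differentiable at $\lambda=1$.
\end{lemma}

The two-dimensional form of this fact underlies \cite{P1}. A proof for all $n$ is given in Section \ref{stech}.

\subsection{Infinitely many stretchings}

Let $u$, $B$ and $\ve$ be as in the definition of local optimality. The ball may be shrunk at will, so we assume that $u$ is $C^1$ in a neighborhood of $B$. Let $\mathcal U$ be the set of convex functions $w$ on $B$ that agree with $u$ near $\partial B$ and satisfy $\max|w-u|<\ve$. Extended by $u$, such functions are convex on $\Omega$. Hence $u$ minimizes $F_B$ in $\mathcal U$.

\begin{propo}\label{pflat}
If $v\in\mathcal U$ and $v\le u$, then $F_B(v)=F_B(u)$.
\end{propo}

\begin{proof}
Choose a countable dense subset of $\{(x,z):x\in\operatorname{int}B,\ z>v(x)\}$. Let $(x_j,z_j)$, $j\ge1$, be a sequence in which each of its points occurs infinitely often. We construct convex functions
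$$
u=u_0\ge u_1\ge u_2\ge\dots\ge v,\qquad u_j\in C^1(B),\qquad F_B(u_j)=F_B(u).
$$

Suppose that $w=u_{j-1}$ has been constructed. If $w(x_j)\le z_j$, put $u_j=w$. Otherwise move the origin to $(x_j,z_j)$, so that $v(0)<0<w(0)$. Since $v=w$ near $\partial B$, the tangent planes of $w$ at points of $\partial B$ lie below $v$. Thus \eqref{nose} holds.

For $\lambda$ near $1$ we have $w_\lambda\in\mathcal U$, so $F_B(w_\lambda)$ has a local minimum at $\lambda=1$. By Lemma \ref{lderiv} its derivative there is zero, and therefore $c=0$ in \eqref{poly}. Take $u_j=w_{1/2}$. This is a $C^1$ function with $F_B(u_j)=F_B(u)$. It lies above $v$, because for $t\le1$ and $x\in tB$
$$
t\,w(x/t)\ge t\,v(x/t)+(1-t)\,v(0)\ge v(x).
$$

In the original coordinates, both cases give
$$
\big(u_j(x_j)-z_j\big)_+\le\tfrac12\big(u_{j-1}(x_j)-z_j\big)_+.
$$
Each point is used infinitely often, so the epigraph of the convex function $\lim u_j$ contains the whole dense set. Hence $\lim u_j=v$, and $F_B(v)=\lim F_B(u_j)=F_B(u)$.
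\end{proof}

\subsection{End of the proof}

It remains to find enough functions $v$. Only here do we use that $(x_0,u(x_0))$ is extreme.

This point does not belong to the closed convex set $\conv\{(x,z):x\in\partial B,\ z\ge u(x)\}$. A hyperplane that strictly separates them cannot be vertical. So there is an affine function $l_0$ with $l_0(x_0)>u(x_0)$ and $l_0<u$ on $\partial B$. Place the origin at a point where $u-l_0$ is minimal on $B$. This is an interior point, and the tangent plane $l(x)=u(0)+\langle p,x\rangle$, $p=\nabla u(0)$, satisfies $l<u$ on $\partial B$.

No tangent plane at a point of $\partial B$ passes through $(0,u(0))$: it would support $u$ at $0$ and hence coincide with $l$. By compactness there is $h\in(0,\ve)$ such that the tangent planes at all points near $\partial B$ pass below $(0,u(0)-h)$. Let $\bar u$ be the largest convex function on $B$ with $\bar u\le u$ and $\bar u(0)\le u(0)-h$. The function $u-h$ and those tangent planes obey both inequalities. Therefore
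$$
u-h\le\bar u\le u,\qquad\bar u(0)=u(0)-h,\qquad\bar u=u\ \text{ near }\partial B.
$$

Consider the quadratic functions
$$
Q_b(x)=l(x)-h/2+\delta|x|^2+\langle b,x\rangle.
$$
Choose $\delta,\eta>0$ and a closed ball $B_1\subset\operatorname{int}B$ centered at $0$ so small that, for all $|b|\le\eta$, we have $Q_b<u$ on $B$ and $Q_b>\bar u$ on $B_1$. Let $\phi$ be smooth and supported inside $B_1$. For small $|t|$, uniformly in $|b|\le\eta$, the function $\max\{\bar u,Q_b\}+t\phi$ is convex and lies between $\bar u$ and $u$. Proposition \ref{pflat} shows that
\begin{equation}\label{const}
\int_{B_1}f\big(p+b+2\delta x+t\nabla\phi(x)\big)\,dx\quad\text{does not depend on }t.
\end{equation}

Let $g$ be the convolution of $f$ with a smooth kernel supported in $\{|b|\le\eta\}$. Average \eqref{const} over $b$ and differentiate twice at $t=0$:
$$
\int_{B_1}\big\langle g''(p+2\delta x)\nabla\phi,\nabla\phi\big\rangle\,dx=0.
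$$
Insert $\phi(x)=N^{-1}\chi(x)\sin(N\langle e,x\rangle)$ and let $N\to\infty$. This gives
$$
\int_{B_1}\chi^2\,\langle g''(p+2\delta x)e,e\rangle\,dx=0
$$
for all vectors $e$ and all smooth $\chi$ supported inside $B_1$. So $g$ is affine on the ball $p+2\delta B_1$. Shrinking the kernel, we find that $f$ is affine there too.

The center $p$ is a value of $\nabla u$ on $B$. Since $B$ can be taken arbitrarily small, $p$ can be made arbitrarily close to $\nabla u(x_0)$. This proves Theorem \ref{tlocal}. \hfill$\Box$

\section{Proof of Theorem \ref{tridge}}\label{sridge}

In this section $F$ is Newton's functional on $\Delta$, and $T=1/a$. Condition \eqref{range} says that
\begin{equation}\label{rangeT}
\frac{T}{1+M^2}\le\frac1{31},\qquad 1+T^2>\frac{4M^2}{1+M^2}.
\end{equation}
In particular $T>1$.

\subsection{Reduction to one variable}

Let $\Phi$ be the class of convex functions $\vp$ on $[0,T)$ with $0\le\vp(t)\le Mt$, and put
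$$
I(\vp)=\int_0^T\frac{dt}{1+\vp'^2+(t\vp'-\vp)^2}.
$$
Every sequence in $\Phi$ has a subsequence that converges pointwise, with derivatives converging almost everywhere. The integrand is bounded, so $I$ attains its minimum on $\Phi$.

\begin{propo}\label{pslice}
In the interior of $\Delta$, the minimizers in Theorem \ref{tridge} are precisely the functions
\begin{equation}\label{cone}
u(x,y)=(a-|x|)\ \vp\Big(\frac{y}{a-|x|}\Big),
\end{equation}
where $\vp$ minimizes $I$ on $\Phi$.
\end{propo}

\begin{proof}
Let $u$ be admissible. Its tangent planes lie below the plane $z=My$ over $\Delta$, so they are nonpositive on the side $y=0$. Evaluating them at $(x,0)$ and at the two corners $(\pm a,0)$, we get almost everywhere
\begin{equation}\label{corner}
yu_y-u\ge0,\qquad(a-x)u_x\le yu_y-u,\qquad-(a+x)u_x\le yu_y-u.
\end{equation}
(Plakhov and Protasov \cite[Lemma 1]{PP} use the same kind of estimate to compare norms of partial derivatives.)

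Put $r=a-|x|$, $t=y/r$ and $\vp^x(t)=u(x,rt)/r$. For each $x$ the function $\vp^x$ belongs to $\Phi$, and \eqref{corner} gives
\begin{equation}\label{slice}
u_y=(\vp^x)',\qquad|u_x|\le\frac{yu_y-u}{r}=t(\vp^x)'-\vp^x.
\end{equation}
Newton's integrand strictly decreases in $|u_x|$. Consequently
\begin{equation}\label{lower}
F(u)\ge\int_{-a}^a(a-|x|)\,I(\vp^x)\,dx\ge a^2\min_\Phi I.
\end{equation}

For $\vp\in\Phi$, the function $r\vp(y/r)$ is convex in $(r,y)$ and nonincreasing in $r$. Since $a-|x|$ is concave, the function \eqref{cone} is convex, and it is clearly admissible. It gives equality in \eqref{slice}, so its resistance is $a^2I(\vp)$. Thus the bound \eqref{lower} is attained.

Now let $u$ be any minimizer. Then $r|u_x|=yu_y-u$ almost everywhere. For $x>0$ this is compatible with the last inequality in \eqref{corner} only if $u_x\ge0$. Hence, for almost all $x>0$ and $t$,
$$
\partial_x\vp^x(t)=\frac{ru_x-yu_y+u}{r^2}=0.
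$$
The same holds for $x<0$ by symmetry. The function $(x,t)\mapsto\vp^x(t)$ is locally Lipschitz on $(-a,a)\times(0,T)$, so it does not depend on $x$. Thus $u$ has the form \eqref{cone}, and $\vp$ minimizes $I$.
\end{proof}

\subsection{The optimal profile begins with a segment}

Fix a minimizer $\vp$ of $I$. We need an elementary inequality, proved in Section \ref{stech}.

\begin{lemma}\label{lineq}
Let $k\ge2$, $p\ge0$, $q\in\R$ and $S=1+k^2$. Then
$$
\frac1{1+p^2+q^2}-\frac1S+\frac{2k(p-k)}{S^2}\ \ge\ \frac{k}{S^2(p+k)}\Big(\frac34(p-k)^2-4q^2\Big).
$$
\end{lemma}

Put $t_1=1/6$ and $k=\vp(t_1)/t_1$. Write $p=\vp'$ and $q=t\vp'-\vp$. Then $0\le q\le tp$, and the mean value of $p$ on $[0,t_1]$ is $k$.

First we show that $k>2$. On $[0,t_1]$ we have $q^2\le p^2/36$. Using also Lemma \ref{lineq} with $2$ and $0$ in place of $k$ and $q$, we get
$$
\frac1{1+p^2+q^2}\ge\frac{36}{37}\cdot\frac1{1+p^2}\ge\frac{36}{37}\Big(\frac15-\frac4{25}(p-2)\Big).
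$$
If $k\le2$, integration over $[0,t_1]$ gives $I(\vp)\ge6/185>1/31$. But the linear function $Mt$ has $I=T/(1+M^2)\le1/31$, a contradiction.

Next we show that $\vp(t)=kt$ on $[0,t_1]$. Use the weighted norm
$$
\|\psi\|^2=\int_0^{t_1}\psi^2\,\frac{k}{p+k}\,dt.
$$
The weight is at most $1$, and it is at least $1/2$ where $p\le k$. So for $t\le t_1$
$$
0\le kt-\vp(t)\le\int_0^{t_1}(k-p)_+\le\sqrt{2t_1}\,\|p-k\|.
$$
Since $q=t(p-k)+(kt-\vp)$, it follows that
$$
\|q\|\le(1+\sqrt2)\,t_1\|p-k\|,\qquad\text{and hence}\qquad4\|q\|^2\le\tfrac23\|p-k\|^2.
$$
Integrating the inequality of Lemma \ref{lineq}, we obtain
$$
\int_0^{t_1}\frac{dt}{1+p^2+q^2}\ \ge\ \frac{t_1}{1+k^2}+\frac{\|p-k\|^2}{12(1+k^2)^2}.
$$
Replacing $\vp$ on $[0,t_1]$ by its chord $kt$ keeps it in $\Phi$ and turns the left-hand side into $t_1/(1+k^2)$. By minimality, $p=k$ on $[0,t_1]$.

\subsection{The profile leaves the segment tangentially}

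Let $t_0\in[t_1,T]$ be the supremum of the points $t$ with $\vp(t)=kt$. By convexity, $\vp(t)=kt$ for $t<t_0$ and $\vp(t)>kt$ for $t>t_0$.

\begin{propo}\label{ptangent}
We have $t_0<T$, and $\vp$ is differentiable at $t_0$.
\end{propo}

\begin{proof}
On the line through $(t_0,kt_0)$ with slope $k+d$, the integrand of $I$ has the constant value
$$
\Lambda(d)=\frac1{1+(k+d)^2+t_0^2d^2}.
$$
Put $S=1+k^2$ and $\gamma=4k^2-(1+t_0^2)S$. A direct computation gives
\begin{equation}\label{E}
E(d):=\Lambda(d)-\frac1S+\frac{2kd}{S^2}=\frac{d^2\Lambda(d)}{S^2}\big[\gamma+2k(1+t_0^2)\,d\big].
\end{equation}

Suppose that the proposition is false. Then either $t_0=T$, or $t_0<T$ and $d_0=\vp'(t_0+)-k>0$. Take any $d>0$ in the first case, and any $d\in(0,d_0)$ in the second. For small $\delta>0$, replace $\vp$ on $[0,t_0]$ by the broken line with the same endpoints and with slopes
$$
k-\frac{d\,\delta}{t_0-\delta}\ \text{ on }[0,t_0-\delta],\qquad k+d\ \text{ on }[t_0-\delta,t_0].
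$$
The new function belongs to $\Phi$, and $I$ changes by $\delta E(d)+o(\delta)$. Hence $E(d)\ge0$ for all small $d>0$, and \eqref{E} yields $\gamma\ge0$.

In the first case this is impossible: since $k\le M$, \eqref{rangeT} gives
$$
\frac{4k^2}{S}\le\frac{4M^2}{1+M^2}<1+T^2,
$$
that is, $\gamma<0$.

In the second case, $\gamma\ge0$ and \eqref{E} imply $E(d_0)>0$. Replace $\vp$ on $[0,t_0+\delta]$ by its chord, whose slope is $k+d_0\delta/t_0+o(\delta)$. This function also belongs to $\Phi$, and $I$ changes by $-\delta E(d_0)+o(\delta)$. For small $\delta$ the change is negative, which contradicts minimality.
\end{proof}

\subsection{End of the proof}

Let $u$ be a minimizer, written in the form \eqref{cone}, and put $y_0=at_0\in(0,1)$. We know that $k>2$. Also $k<M$, because $kt<\vp(t)\le Mt$ for $t>t_0$. The equality $u=ky$ holds exactly when $y\le t_0(a-|x|)$, and elsewhere $u>ky$. Together with \eqref{cone} this proves (a).

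Let $y_0<y<1$ and $t=y/a$. The function $u(\cdot,y)$ is even, and its right derivative at $x=0$ equals $t\vp'(t+)-\vp(t)$. This number is positive, since $\vp$ is convex, vanishes at $0$, and is not linear on $[0,t]$. This proves (b).

By Proposition \ref{ptangent}, $\vp(t)=kt+o(|t-t_0|)$. Therefore
$$
u(x,y)=ky+o\big(|x|+|y-y_0|\big),
$$
so $u$ is differentiable at $(0,y_0)$. By (a), the point $(0,y_0,ky_0)$ is a vertex of the face of $\epi u$ in the supporting plane $z=ky$, and hence it is extreme. This proves (c) and Theorem \ref{tridge}. \hfill$\Box$

\section{Proofs of technical statements}\label{stech}

\subsection{Proof of Lemma \ref{lderiv}}

Let $K$ be the Lipschitz constant of $w$, and consider only $\lambda$ close to $1$. Then all $w_\lambda$ are $K$-Lipschitz. The functions $\phi_\lambda=(w_\lambda-w)/(\lambda-1)$ and their limit $\tau_+$ are supported inside a fixed closed ball $B'\subset\operatorname{int}B$. For a continuous function $g$ on $\R^n$ put
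$$
R_\lambda(g)=\frac1{\lambda-1}\int_B\big(g(\nabla w_\lambda)-g(\nabla w)\big)\,dx.
$$
We must show that $R_\lambda(f)$ has a two-sided limit as $\lambda\to1$.

\medskip
\emph{Step 1: smooth integrands.} Let $g$ be smooth. For every convex $K$-Lipschitz function $v$ on $B$ and every Lipschitz function $\phi$ supported in $B'$,
\begin{equation}\label{measure}
\Big|\int_B\langle g'(\nabla v),\nabla\phi\rangle\,dx\Big|\le C\max|\phi|,
\end{equation}
with $C$ independent of $v$ and $\phi$. If $v$ is smooth, this follows by integration by parts, because $v''\ge0$ gives
$$
|\operatorname{div}g'(\nabla v)|\le\max_{|\xi|\le K}\|g''(\xi)\|\cdot\operatorname{tr}v'',\qquad\int_{B'}\operatorname{tr}v''\,dx\le K|\partial B'|.
$$
The general case follows by mollifying $v$.

Now put $v_{\lambda,s}=(1-s)w+sw_\lambda$. These functions are convex for $0\le s\le1$, and
$$
R_\lambda(g)=\int_0^1\!\!\int_B\langle g'(\nabla v_{\lambda,s}),\nabla\phi_\lambda\rangle\,dx\,ds.
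$$
Take a smooth $\phi$ supported in $B'$ and apply \eqref{measure} to $\phi_\lambda-\phi$. Since $\nabla v_{\lambda,s}\to\nabla w$ almost everywhere and $\phi_\lambda\to\tau_+$ uniformly,
$$
\limsup_{\lambda\to1}\Big|R_\lambda(g)-\int_B\langle g'(\nabla w),\nabla\phi\rangle\,dx\Big|\le C\max|\tau_+-\phi|.
$$
The right-hand side can be made arbitrarily small. So $R_\lambda(g)$ has a limit as $\lambda\to1$.

\medskip
\emph{Step 2: a uniform bound.} We claim that for every continuous $g$
\begin{equation}\label{bound}
|R_\lambda(g)|\le2\,\frac{\lambda^n-1}{\lambda-1}\,|B|\max_{|\xi|\le K}|g(\xi)|.
\end{equation}
For $\lambda<1$ this follows from \eqref{poly} and \eqref{c}, with $g$ in place of $f$.

For $\lambda>1$ let $A=\{x\in B:w^\lambda(x)>w(x)\}$. By \eqref{dt}, $w^\lambda(x)-w(x)=\int_1^\lambda\tau(x/t)\,dt$, which is nonincreasing along rays. Hence $A'=\lambda^{-1}A$ is contained in $A$, and
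$$
(\lambda-1)R_\lambda(g)=(\lambda^n-1)\int_{A'}g(\nabla w)\,dx-\int_{A\setminus A'}g(\nabla w)\,dx.
$$
As $|A\setminus A'|=(\lambda^n-1)|A'|$, the bound \eqref{bound} follows.

\medskip
Finally, approximate $f$ by smooth functions uniformly on $\{|\xi|\le K\}$. Since $R_\lambda$ is linear, Step 1 and \eqref{bound} show that $R_\lambda(f)$ converges. \hfill$\Box$

\subsection{Proof of Lemma \ref{lineq}}

Let $L$ be $S^2$ times the left-hand side of the inequality. We use $1/X\ge2Y-XY^2$ with $X=1+p^2+q^2$ and a suitable $Y$.

If $p\le k$, put $\sigma=p/k$ and $Y=(2-\sigma)/S$. Expanding, we get
$$
L\ge(p-k)^2\big(1-k^{-2}+2\sigma-\sigma^2\big)-(2-\sigma)^2q^2.
$$
The first coefficient is at least $3/4$. The second satisfies $(2-\sigma)^2\le4/(1+\sigma)$, because $(2-\sigma)^2(1+\sigma)=4-3\sigma^2+\sigma^3$. Since $1/(1+\sigma)=k/(p+k)\le1$, the claim follows.

If $p\ge k$, put $Y=1/(1+p^2)$. Then
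$$
L\ge(p-k)^2\,\frac{k^2+2kp-1}{1+p^2}-\Big(\frac{1+k^2}{1+p^2}\Big)^2q^2.
$$
The first coefficient is at least $k/p\ge k/(p+k)$. The second is at most
$$
\frac{1+k^2}{1+p^2}\le\frac kp\le\frac{2k}{p+k}.
$$
This proves the claim in the remaining case. \hfill$\Box$

\end{document}
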